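# THE FASTEST RATES OF CONVERGENCE FOR EMPIRICAL PROCESSES OF STATIONARY MIXING SEQUENCES

Claude

*Autonomous unpublished manuscript*

Well-placed points can approximate a distribution over a Vapnik–Červonenkis class faster than independent points do, by a power of $n$. We determine how much of this gain survives when the points form a stationary β-mixing sequence. For every countable V-C class of sets with covering exponent $w\ge1$, and every $0\le a<1/2$, we construct a sequence with the prescribed marginal, with $\beta_k=o((\log k)^{-a})$, whose mean uniform error is $O(n^{-1/2}(\log n)^{-\gamma})$ for all $\gamma<(1-2a)/(2w)$. For half-spaces in $\mathbb R^w$ and a bounded density on the cube, no sequence with this mixing rate attains a larger exponent. The lower bound rests on an independent block lemma whose errors telescope across scales. Under α-mixing alone, we show that no power of $n$ can be gained.

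*Key words and phrases.* Empirical process, β-mixing, lower bound, discrepancy, V-C class, blocking.

## 1. Introduction.

Vapnik–Červonenkis (V-C) theory for dependent observations has mainly been a theory of upper bounds. Yu (1994) compared a β-mixing sequence with a sequence of independent blocks and obtained rates of uniform convergence under polynomial mixing. Arcones and Yu (1994) and Doukhan, Massart and Rio (1995) proved uniform central limit theorems under faster mixing. Nobel and Dembo (1993) and Adams and Nobel (2010) obtained convergence, without a rate, for all β-mixing and all ergodic sequences. These results bound the harm that dependence can do.

Dependence can also help. For the uniform distribution on $[0,1]^w$, the best $n$-point set has error of order $n^{-1/2}n^{-1/(2w)}$ over half-spaces [Alexander (1990), Matoušek (1995)]. Sequential random schemes can also beat $n^{-1/2}$ by a power of $n$ [Dwivedi, Feldheim, Gurel-Gurevich and Ramdas (2019)]. Such schemes remember their past errors in order to correct them, whereas a mixing sequence must forget its past. How fast can the empirical measure of a mixing sequence converge?

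We answer this for the mean error over half-spaces, when the marginal has a bounded density on the cube. Among all stationary β-mixing sequences the best rate is
$$n^{-1/2}(\log n)^{-1/(2w)},$$
up to arbitrarily small powers of $\log n$. The exponent of discrepancy theory thus reappears, with $\log n$ in place of $n$. If we require $\beta_k=o((\log k)^{-a})$, the exponent becomes $(1-2a)_+/(2w)$. The construction that attains it works for every countable V-C class with covering exponent $w\ge1$.

Here is the reason for the logarithm. Reducing the variances of $d$ statistics by a fraction $\rho$ at one dyadic scale creates dependence of squared size about $\rho^2d$. We show that β-mixing provides a single finite budget for all scales together. With $\log n$ scales one needs $\rho$ of order at least $1/\log n$, so only about $\log n$ statistics can be balanced.

Lemma 4.1 of Yu (1994) cannot give this, because it charges a full mixing coefficient at each scale. We replace the law of a block by its conditional law given a suitably chosen past. The error at each scale is then an increment of a bounded monotone function, and the errors telescope. A determinant functional converts these errors into a bound on the loss of dispersion.

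The closest earlier results that we know concern a single sum. Under strong mixing, nondegenerate limit laws are stable and their normalizations grow at least like $n^{1/2-o(1)}$ [Ibragimov and Linnik (1971), Chapter 18]. Bradley (1981) proved linear growth of unbounded variances under a summability condition on correlations, and Bradley (1994) studied the dissipation of strongly mixing sums. For Gaussian sequences, the square-summable budget appears in the spectral characterization of β-mixing in Ibragimov and Rozanov [(1978), IV.4]. Our block lemma may be viewed as a counterpart for arbitrary stationary sequences.

Section 2 fixes notation and proves two elementary lemmas. Section 3 states the results. Section 4 contains the proofs, beginning with the block lemma.

## 2. Preliminaries.

Throughout, $(X_i)_{i\in\mathbb Z}$ is strictly stationary, with values in a standard Borel space $\mathcal X$ and marginal law $P$. Let $P_n$ be the empirical measure of $X_1,\dots,X_n$, and put
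$$\|P_n-P\|_{\mathbf C}=\sup_{A\in\mathbf C}|P_nA-PA|.$$
We write $\|Q-R\|=\sup_A|QA-RA|$ for total variation, $|\cdot|$ for the Euclidean norm and $\mathcal L$ for a law. The letters $c$ and $C$ denote positive constants that may change from line to line.

**2.1 DEFINITION.** Consider the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$, and the product of its two marginals. The coefficient $\beta_k$ is their total variation distance. The coefficient $\alpha_k\le\beta_k$ is their largest difference on a measurable rectangle. For $a\ge0$, *condition* $(M_a)$ is
$$\beta_k=o((\log k)^{-a}).$$

Thus $(M_0)$ is β-mixing with no rate.

**2.2 DEFINITION.** A class $\mathbf C$ has *covering exponent* $w$ if it can be covered by $O(r^{-w})$ balls of radius $r$ for the semimetric $P(A\triangle B)$, as $r\to0$.

A class of V-C dimension $w$ has covering exponent $w$ [Haussler (1995)]. Let $\mathbf H_w$ be the class of closed half-spaces in $\mathbb R^w$. If $P$ has a bounded density on $[0,1]^w$, then $\mathbf H_w$ has covering exponent $w$, because the natural parametrization by $S^{w-1}\times[-\sqrt w,\sqrt w]$ is Lipschitz. In this case $\|P_n-P\|_{\mathbf H_w}$ is also a supremum over countably many half-spaces.

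We need a divergence that is quadratic in small changes of a density and linear in large ones.

**2.3 DEFINITION.** For $0<\varepsilon\le1$, let
$$H_\varepsilon(t)=\sup_{|s|\le1}(st-\varepsilon s^2/2)$$
be Huber's function. It equals $t^2/(2\varepsilon)$ for $|t|\le\varepsilon$ and $|t|-\varepsilon/2$ otherwise. If $Q,R$ have densities $q,r$ with respect to a common measure, put
$$D_\varepsilon(Q,R)=\int rH_\varepsilon(q/r-1),$$
where the integrand is $q$ when $r=0$. Let $I_\varepsilon(k)$ be this divergence when $Q$ is the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i>k}$, and $R$ is the product of its marginals.

This is an $f$-divergence. It does not increase when the same kernel is applied to both laws, and $D_\varepsilon(Q,R)\le2\|Q-R\|$. Hence $I_\varepsilon$ is nonincreasing and $I_\varepsilon(k)\le2\beta_k$.

**2.4 LEMMA.** *Write $D=D_\varepsilon$. With an absolute constant $C$, the following hold.*

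(i) $D(Q,R)\le CD(R,Q)$, $\ D(Q,R)\le C[D(Q,Q')+D(Q',R)]$, *and*
$$D(Q\otimes Q',R\otimes R')\le C[D(Q,R)+D(Q',R')].$$

(ii) *If $0\le f\le2/\varepsilon$ and $0<\lambda\le1$, then*
$$|Qf-Rf|\le\frac{2D(Q,R)}{\lambda\varepsilon}+\frac{\lambda\varepsilon^2}{4}\operatorname{Var}_Rf.$$

PROOF. Treating $q\le2r$ and $q>2r$ separately shows that the integrand of $D$ is within absolute factors of
$$\varphi(q,r)=\min\Big\{|q-r|,\frac{(q-r)^2}{\varepsilon(q+r)}\Big\}.$$
This function is symmetric and increases when either argument moves away from the other. If $s$ lies between $q$ and $r$, then one of $\varphi(q,s)$ and $\varphi(s,r)$ is at least $\varphi(q,r)/8$. This proves the first two inequalities. The third follows by changing one factor at a time.

For (ii), integrate $H_\varepsilon(t)\ge st-\varepsilon s^2/2$ with $s=\pm\lambda\varepsilon(f-Rf)/2$. □

The next lemma is a form of the Fourier method in discrepancy theory.

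**2.5 LEMMA.** *Let $P$ have a bounded density on $[0,1]^w$. There is $K\ge1$ such that, whenever $d$ is the $w$th power of a positive integer, some map $e:[0,1]^w\to[0,\infty)^d$ satisfies*
$$1\le|e|\le K,\qquad P(ee^\top)\preceq (K/d)I,\qquad |P_ne-Pe|\le Kd^{1/(2w)}\|P_n-P\|_{\mathbf H_w}.$$

PROOF. Put $h=d^{-1/w}$. Take a smooth, compactly supported $\chi\ge0$ with $\chi\ge1$ on $[0,1]^w$. Set $e_j(x)=\chi(x/h-j)$ for $j\in\{0,\dots,h^{-1}-1\}^w$. The supports have bounded overlap, which gives the first two assertions.

Let $\nu=P_n-P$. For a unit vector $u$, the function $s\mapsto\nu\{x:u\cdot x\le s\}$ vanishes for $|s|>\sqrt w$, and its Fourier transform has modulus $|\hat\nu(ru)|/|r|$. Plancherel's identity and polar coordinates give
$$\int|\hat\nu(\omega)|^2|\omega|^{-w-1}d\omega\le C\|\nu\|_{\mathbf H_w}^2.$$
For $f=\sum b_je_j$, scaling gives
$$\int|\hat f(\omega)|^2|\omega|^{w+1}d\omega\le Ch^{-1}|b|^2,$$
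since each integer Sobolev norm of $\sum b_j\chi(\cdot-j)$ is $O(|b|)$. By Cauchy–Schwarz, $|\nu f|\le Ch^{-1/2}|b|\,\|\nu\|_{\mathbf H_w}$. □

## 3. Best possible rates: The main results.

The first two theorems are matching lower and upper bounds on the exponent of the logarithm.

**3.1 THEOREM (Lower bound).** *Let $P$ have a bounded density on $[0,1]^w$, and let $a\ge0$. For every stationary sequence with marginal $P$ satisfying $(M_a)$, and every $\gamma>(1-2a)_+/(2w)$,*
$$\limsup_{n\to\infty}\ \sqrt n\,(\log n)^\gamma\,E\|P_n-P\|_{\mathbf H_w}=\infty.$$

**3.2 THEOREM (Attainment).** *Let $P$ be any law on $\mathcal X$, and let $\mathbf C$ be a countable V-C class of measurable sets with covering exponent $w\ge1$. For every $0\le a<1/2$ there is a stationary sequence with marginal $P$, satisfying $(M_a)$, such that for all $\gamma<(1-2a)/(2w)$,*
$$E\|P_n-P\|_{\mathbf C}=O\big(n^{-1/2}(\log n)^{-\gamma}\big).$$

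The case $w=1$, $a=0$ and the quantile transformation give the following.

**3.3 COROLLARY.** *Let $F$ be a continuous distribution function. A stationary β-mixing sequence with marginal $F$ and*
$$E\sup_x|F_n(x)-F(x)|=O\big(n^{-1/2}(\log n)^{-\gamma}\big)$$
*exists if $\gamma<1/2$ and does not exist if $\gamma>1/2$.*

A simpler argument applies to a single set under α-mixing.

**3.4 THEOREM (Strong mixing).** *Suppose that $\alpha_k\to0$ and $0<PA<1$.*

(i) *There is no $s>0$ for which $P_nA-PA=O_{\mathbf P}(n^{-1/2-s})$.*

(ii) *If $\sum_k\sqrt{\alpha_k}/k<\infty$, then $P_nA-PA$ is not $o_{\mathbf P}(n^{-1/2})$.*

REMARKS. (i) Theorem 3.4(ii) covers all the polynomial mixing rates considered by Yu (1994), including those for which the central limit theorem fails.

(ii) Theorem 3.1 concerns the mean error along a subsequence. We do not prove its analogue for rates in probability, and we do not decide the critical exponent itself. We also do not claim that Theorem 3.4 is sharp.

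## 4. Proofs.

The lower bound follows the vector $\sum_ie(X_i)$ through repeated doublings of the sample size. Lemma 4.1 makes the two halves nearly independent at each doubling. Lemma 4.2 bounds the dispersion that can be lost in one doubling. Lemma 4.3 supplies dispersion at the starting scale.

**4.1 LEMMA (Independent blocks with telescoping errors).** *There are absolute constants $c_0,C>0$ with the following property. For $l\ge0$, let $1\le g_l\le n_l$ be integers with $n_{l+1}=2n_l+g_l$. Let $0<\varepsilon_l\le1$ satisfy $\beta_{g_l}\le c_0\varepsilon_l$, and let $F_l\ge0$ be measurable on $\mathcal X^{g_l}$. Put*
$$\delta_l=I_{\varepsilon_l}(g_l)-I_{\varepsilon_l}(7n_l).$$
*Then there are laws $Q_l$ on $\mathcal X^{n_l}$ such that*
$$\|Q_l-\mathcal L(X_1,\dots,X_{n_l})\|\le10\beta_{n_l}.\tag{4.1}$$
*Moreover, if a vector with law $Q_{l+1}$ is cut into pieces $\xi^-,\xi^0,\xi^+$ of lengths $n_l,g_l,n_l$, then*
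$$D_{\varepsilon_l}\big(\mathcal L(\xi^-,\xi^+),Q_l\otimes Q_l\big)\le C\delta_l,\tag{4.2}$$
$$EF_l(\xi^0)\le10\,EF_l(X_1,\dots,X_{g_l}).\tag{4.3}$$

PROOF. Fix $l$, and abbreviate $\varepsilon=\varepsilon_l$ and $H=H_\varepsilon$. Write $Q\approx_lR$ for $D_\varepsilon(Q,R)\le C\delta_l$. By Lemma 2.4(i), this relation may be reversed, chained and tensorized a bounded number of times.

*Step 1.* Take an interval of $k\le7n_l$ times. Split it into consecutive pieces $T^-,T^0,T^+$ with $|T^0|\ge g_l$, allowing the outer pieces to be empty. Let $u$ and $v$ denote all the observations before and after the interval. Let $\pi$ be their joint law and $\pi^*$ the product of their laws. We claim that
$$\mathcal L(X_{T^-},X_{T^+}\mid u,v)\approx_l\mathcal L(X_{T^-}\mid u)\otimes\mathcal L(X_{T^+}\mid v)\tag{4.4}$$
outside a set of $\pi^*$-probability $10^{-4}$.

Let $\rho(u,v)$ be the density of the absolutely continuous part of $\pi$ with respect to $\pi^*$. On $\{\rho>0\}$, the left side of (4.4) is defined $\pi^*$-almost everywhere. Let $q,r$ be densities of the two sides. The singular part of $\pi$ contributes its total mass both to $I_\varepsilon(|T^0|)$ and to $I_\varepsilon(k)$. Therefore
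$$\delta_l\ge I_\varepsilon(|T^0|)-I_\varepsilon(k)=\int d\pi^*\int\big[rH(\rho q/r-1)-rH(\rho-1)-H'(\rho-1)\rho(q-r)\big].$$
The last term in the bracket integrates to zero, and it makes the bracket nonnegative by convexity.

Since $H''=1/\varepsilon$ on $(-\varepsilon,\varepsilon)$,
$$H(s+t)-H(s)-H'(s)t\ge H(t)/2\qquad\text{for }|s|\le\varepsilon/2.$$
Also $H(\rho t)\ge H(t)/4$ for $\rho\ge1/2$. Thus, on $\{|\rho-1|\le\varepsilon/2\}$, the inner integral is at least one eighth of the divergence in (4.4). The complement of this set has $\pi^*$-probability at most $4\beta_{g_l}/\varepsilon\le4c_0$. Markov's inequality proves the claim.

*Step 2.* Let $T$ be an interval of length $n_l$. Let $v$ be the future separated from $T$ by $n_l$ omitted times. Let $u$ be the past separated from $T$ by $m$ omitted times, where
$$m\in\{n_l,\ n_{l+1},\ n_{l+1}+n_l+g_l\}.$$
Here $m\le5n_l$, so Step 1 applies with either omitted interval as $T^0$. Outside a set of $\pi^*$-probability $2\cdot10^{-4}$,
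$$\mathcal L(X_T\mid u)\approx_l\mathcal L(X_T\mid u,v)\approx_l\mathcal L(X_T\mid v).$$
Under $\pi^*$, the variables $u$ and $v$ are independent. By Fubini's theorem we can fix one value of $v$ that works for all three choices of $m$. This gives a nonrandom law $R_l$ such that, for each $m$,
$$\mathcal L(X_T\mid u)\approx_lR_l\quad\text{with probability at least }0.9.\tag{4.5}$$

*Step 3.* Now let $T$ have length $n_{l+1}$, and let $u$ be the past separated from it by $n_{l+1}$ omitted times. The random law $Q=\mathcal L(X_T\mid u)$ has each of the following six properties with probability at least $0.9$.

1. $Q\approx_{l+1}R_{l+1}$.
2. The law of $\xi^-$ under $Q$ is $\approx_lR_l$.
3. The law of $\xi^+$ under $Q$ is $\approx_lR_l$.
4. The law of $(\xi^-,\xi^+)$ under $Q$ is $\approx_l$ some product law.
5. $Q$ satisfies (4.1) at level $l+1$.
6. $Q$ satisfies (4.3).

The first three follow from (4.5) and stationarity, and the last two from Markov's inequality. For the fourth, let $v$ be the future separated from $T$ by $n_l$ omitted times. Apply Step 1 once with these times as $T^0$, and once with the middle piece of $T$ as $T^0$.

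Choose $u$ with all six properties and call the resulting law $Q_{l+1}$. Choose $Q_0$ in the same way, using only properties 1 and 5. Properties 2–4 give $\mathcal L(\xi^-,\xi^+)\approx_lR_l\otimes R_l$. Property 1 at the preceding level gives $R_l\approx_lQ_l$. This proves (4.2). □

We next define the dispersion functional. For $0<\varepsilon\le1$, let
$$W_\varepsilon(u)=\int_0^u\frac{ds}{1+\varepsilon^2(1+s)^2}.$$
This function is concave in $u$ and decreasing in $\varepsilon$, and
$$\min(u,1)/5\le W_\varepsilon(u)\le\min(u,2/\varepsilon).\tag{4.6}$$
Let $\theta<1/200$ be a small absolute constant, to be fixed in the next proof. For a law $\mu$ on $\mathbb R^d$, call a positive definite matrix $A$ *admissible* if $\int W_\varepsilon(y^\top Ay)\,\mu(dy)\le\theta$. Put
$$\Phi_\varepsilon(\mu)=\sup\{d^{-1}\log\det A:\ A\text{ admissible}\}.$$
A large value means that $\mu$ is concentrated. The optimization is the one defining S-estimators of scatter [Davies (1987)].

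Call $\mu$ *$\eta$-smooth* if it is the convolution of some law with $N(0,\eta^2I/d)$. Every admissible $A$ then satisfies
$$\operatorname{tr}A\le2d/\eta^2.\tag{4.7}$$
Otherwise the inequalities of Anderson and Paley–Zygmund would give $\mu\{y^\top Ay\ge1\}\ge1/12$, contradicting (4.6). In particular, the supremum is attained.

**4.2 LEMMA (One doubling).** *Let $Y_1,Y_2,G$ be random vectors in $\mathbb R^d$, and let $\mu'$ be the law of $(Y_1+Y_2)/\sqrt2+G$. Let $\mu$ be a symmetric law. Suppose that $\mu$ and $\mu'$ are $\eta$-smooth, and put*
$$x=\frac{D_\varepsilon(\mathcal L(Y_1,Y_2),\mu\otimes\mu)}{\varepsilon}+\frac{\varepsilon^2}{d}+\sqrt{\frac d\varepsilon}\,\frac{E|G|}{\eta}.$$
*There are absolute constants $c,C$ such that $x\le c$ implies*
$$\Phi_\varepsilon(\mu)\ge\Phi_\varepsilon(\mu')-Cx.$$

PROOF. Write $W=W_\varepsilon$. Take an optimal matrix $A$ for $\mu'$ and multiply every vector by $A^{1/2}$. By (4.7), in the new coordinates $E|G|\le\sqrt{2\varepsilon}\,x$. The Lagrange condition and the inequality $uW'(u)\le W(u)$ give
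$$\int W(|z|^2)\,d\mu'\le\theta,\qquad\int zz^\top W'(|z|^2)\,d\mu'=\kappa I,\quad \kappa\le1/d.\tag{4.8}$$
It suffices to show that $(1-Cx)I$ is admissible for $\mu$.

Let $\mathbf E$ refer to independent vectors $y_1,y_2$ with law $\mu$. Put
$$Z=\frac{y_1+y_2}{\sqrt2},\qquad U_i=|y_i|^2,\qquad\bar U=\frac{U_1+U_2}2,\qquad \xi=\langle y_1,y_2\rangle.$$
Then $|Z|^2=\bar U+\xi$, and $\xi$ is symmetric given $U_1,U_2$.

Suppose that $0\le f\le2/\varepsilon$ and that $f$ has Lipschitz constant at most $6\varepsilon^{-1/2}$. Lemma 2.4(ii) gives
$$\mathbf Ef(Z)\le\mu'f+Cx/\lambda+\tfrac14\lambda\varepsilon^2\operatorname{Var}f(Z),\qquad 0<\lambda\le1.\tag{4.9}$$
Taking $\lambda=1$ and using $\operatorname{Var}f\le(2/\varepsilon)\mathbf Ef$, we obtain
$$\mathbf Ef(Z)\le2\mu'f+Cx.\tag{4.10}$$
The functions $W(|z|^2)$ and $z^\top\Sigma z\,W'(|z|^2)$, with $0\preceq\Sigma\preceq I$, meet these requirements, because $\sqrt u\,W'(u)\le\varepsilon^{-1/2}$ and $u|W''(u)|\le2W'(u)$.

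*Step 1: size and isotropy.* By symmetry and concavity, $\mathbf EW(|Z|^2)\ge\frac12\mathbf EW(U_1)$. For small $x$, (4.10) and (4.6) therefore give
$$\mathbf E\min(U_1,1)\le25\theta,\qquad\mathbf P(U_1\le1/2)\ge3/4.\tag{4.11}$$
Let $\Omega=\{U_1\le1,U_2\le1\}$ and $\Sigma=\mathbf E[y_1y_1^\top;U_1\le1]$. By symmetry,
$$\mathbf E[Z^\top\Sigma Z;\Omega]=\mathbf P(U_1\le1)\operatorname{tr}\Sigma^2.$$
On $\Omega$ we have $W'(|Z|^2)\ge1/10$. Hence (4.8) and (4.10) give $\operatorname{tr}\Sigma^2\le C(1/d+x)$, and so
$$\varepsilon^2\mathbf E[\xi^2;\Omega]=\varepsilon^2\operatorname{tr}\Sigma^2\le Cx.\tag{4.12}$$

*Step 2: averaging pays for the cross term.* We have $\mathbf EW(|Z|^2)=\mathbf EW(U_1)+\mathbf E\mathcal J-\mathbf E\mathcal K$, where
$$\mathcal J=W(\bar U)-\tfrac12[W(U_1)+W(U_2)],\qquad\mathcal K=W(\bar U)-\tfrac12[W(\bar U+\xi)+W(\bar U-\xi)].$$
Define
$$\tau(u)=\varepsilon^2\min(u,1/\varepsilon)^3\,1_{\{u>1\}},\qquad\Gamma=\mathbf E\tau(U_1)+\varepsilon^2\mathbf E[(U_1-U_2)^2;\Omega].$$
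Let $u\ge v$ be the ordered values of $U_1,U_2$. Then
$$\mathcal J=\tfrac12\int_v^u\min(s-v,u-s)\,|W''(s)|\,ds,$$
and $|W''(s)|\ge c\varepsilon^2(1+s)$ for $s\le1/\varepsilon$. Thus $\mathcal J\ge c\varepsilon^2(u-v)^2$ on $\Omega$, and $\mathcal J\ge c\tau(u)$ when $u>1$ and $v\le1/2$. By (4.11), $\mathbf E\mathcal J\ge c\Gamma$.

To bound $\mathcal K$, use $\xi^2\le uv$ and
$$|W''(s)|\le2\min\{\varepsilon^2(1+s),\ \varepsilon^{-2}s^{-3}\}.$$
Taylor's formula gives $\mathcal K\le3\varepsilon^2\xi^2$ on $\Omega$. For $u>1$ we have $\mathcal K\le C\tau(u)\min(v,1)$, by the following three cases.

- If $u\le1/\varepsilon$, then $\mathcal K\le3\varepsilon^2u^2v$.
- If $u>1/\varepsilon$ and $v\ge1/4$, then $\mathcal K\le2/\varepsilon=2\tau(u)$.
- If $u>1/\varepsilon$ and $v<1/4$, then $\bar U-|\xi|\ge u/8$, so $\mathcal K\le Cv/(\varepsilon u)^2\le Cv$.

By independence, (4.11) and (4.12), $\mathbf E\mathcal K\le C\theta\Gamma+Cx$. The constants in these bounds do not depend on $\theta$. We now fix $\theta$ so small that
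$$\mathbf EW(|Z|^2)\ge\mathbf EW(U_1)+c\Gamma-Cx.$$

*Step 3: averaging also pays for the dependence.* Let $m=\mathbf E[U_1\mid U_1\le1]$. The square of $W(|Z|^2)-W(m)$ is at most $2(\bar U-m)^2+2\xi^2$ on $\Omega$, and at most $4\tau(u)/\varepsilon^2$ off $\Omega$. Therefore
$$\varepsilon^2\operatorname{Var}W(|Z|^2)\le C(\Gamma+x).$$
Applying (4.9) with a small absolute $\lambda$ yields
$$\mathbf EW(U_1)+c\Gamma\le\theta+Cx.$$

If $\mathbf EW(U_1)\le\theta$, we are done. Otherwise, concavity and the inequality $W(u)\le5uW'(u)+2\tau(u)$ give, for $0<s<1$,
$$\mathbf EW((1-s)U_1)\le\theta+Cx-c\Gamma-s(\theta-2\Gamma)/5.$$
For $s=5Cx/\theta$ and $x$ small, the right side is at most $\theta$. □

For a bounded map $z:\mathcal X\to\mathbb R^d$, let $S_n=\sum_{i=1}^nz(X_i)$. Let $\tilde S_n=S_n-S_n'$, where $S_n'$ is formed from an independent copy of the sequence. Put
$$\psi_n(t)=1-E\exp(-t|\tilde S_n|^2).$$
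This function of $t\ge0$ is continuous, nondecreasing and concave, and it vanishes at $0$.

**4.3 LEMMA (Coarse growth).** (i) *For all $n,g\ge1$,*
$$\psi_{2n+g}(t)\ge2\psi_n(t)-3\psi_n(t)^2-32\alpha_g-\sqrt t\,E|\tilde S_g|.\tag{4.13}$$

(ii) *Suppose that $\alpha_k\to0$, and let $K\ge1$ and $0<y_*\le1/10$. There is $t_0>0$ such that, for each integer $m\ge1$, there are integers $N_j\to\infty$ and numbers $t_j>0$ with the following properties.*

- *Every $z$ with $|z|\le K$ and $\psi_m(t_0)\ge y_*$, in any dimension, satisfies $\psi_{N_j}(t_j)\ge1/10$ for all $j$.*
- *We have $N_jt_j\le N_j^{o(1)}$. If $\sum\sqrt{\alpha_k}/k<\infty$, then $N_jt_j$ is bounded.*

PROOF. (i) Deleting the middle $g$ terms changes $E\exp(-t|\tilde S_{2n+g}|^2)$ by at most $\sqrt t\,E|\tilde S_g|$. Let $\phi$ be the characteristic function of $S_n$, and let $\omega\sim N(0,2tI)$. Then $\psi_n(t)=E(1-|\phi(\omega)|^2)$.

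The characteristic function of the sum of the two remaining blocks is within $16\alpha_g$ of $\phi^2$. It therefore suffices to prove
$$E(1-|\phi(\omega)|^2)^2\le3\psi_n(t)^2.$$
For fixed $y$, with $b=e^{-t|y|^2}$,
$$E(1-\cos\omega\cdot y)^2=\tfrac12(1-b)^2(b^2+2b+3)\le3(1-b)^2.$$
Integrate over the law of $\tilde S_n$ and apply Minkowski's inequality.

(ii) By lowering $t$ until $\psi_n(t)=y$, we see from (4.13) that
$$\psi_n(t)\ge y\ \text{ and }\ 32\alpha_g+2Kg\sqrt t\le y^2\quad\Longrightarrow\quad\psi_{2n+g}(t)\ge2y-4y^2.\tag{4.14}$$
Set
$$g_j=\lceil2^{(j+j_0)/8}\rceil,\qquad y_j=\max\{8\sqrt{\alpha_{g_j}},\ 2^{-(j+j_0)/16}\},$$
with $j_0$ so large that $y_0\le y_*$. Define $m_0=m$ and
$$m_{j+1}=2m_j+g_j,\qquad t_{j+1}=\frac{y_{j+1}}{2y_j-4y_j^2}\,t_j\le\frac{t_j}{1.6}.$$
Since $\sqrt{1.6}>2^{1/4}$, a small enough $t_0$ makes the second hypothesis of (4.14) hold for every triple $(g_j,t_j,y_j)$. Induction and concavity then give $\psi_{m_j}(t_j)\ge y_j$.

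Now keep $t_j$ and $g_j$ fixed, and apply (4.14) until the lower bound reaches $1/10$. This takes at most $\log_2(1/y_j)+C$ steps. The resulting length $N_j$ satisfies $2^j\le N_j\le C2^j/y_j$. Hence
$$N_jt_j\le C\prod_{i<j}(1-2y_i)^{-1}\le C\exp\Big(3\sum_{i<j}y_i\Big).$$
The last sum is $o(j)$, and it is bounded under the summability condition. □

PROOF OF THEOREM 3.1. Suppose, to the contrary, that
$$E\|P_k-P\|_{\mathbf H_w}\le Ck^{-1/2}(\log(k+1))^{-\gamma}\qquad\text{for all }k.$$
If $a=0$, put $a'=0$. Otherwise choose $0<a'<\min(a,1/2)$ with $\gamma>(1-2a')/(2w)$. Let
$$\zeta=\min\{1,\ \gamma-(1-2a')/(2w)\}>0.$$

Take $K$ from Lemma 2.5. Apply Lemma 4.3(ii) with $y_*=1/10$ and $m=\lceil1/t_0\rceil$. For large $j$, set
$$n_0=N_j,\qquad J=\lfloor n_0^{1/11}\rfloor,\qquad d=\lceil J^{(1-2a')/w}\rceil^w,\qquad\eta=J^{-\zeta}.$$
All limits below are as $j\to\infty$. Let $e$ be the map of Lemma 2.5. Unless stated otherwise, $\tilde S$ and $\psi$ refer to $z=e$. Our supposition gives
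$$E|S_k-ES_k|\le C\sqrt{Jk}\quad(k\ge1),\qquad E|S_k-ES_k|\le C\eta\sqrt k\quad(k\ge2^J).\tag{4.15}$$

Define $g_l=\lceil n_lJ^{-10}\rceil$ and $n_{l+1}=2n_l+g_l$. Then $g_l\ge2^lJ$, and $n_l\le C2^ln_0$ for $l\le2J$. Put
$$\varepsilon_l=2^{-a's}\qquad\text{when }2^s\le l+1<2^{s+1}.$$
Condition $(M_a)$ gives $\sup_l\beta_{g_l}/\varepsilon_l\to0$. Thus Lemma 4.1 applies, and we use it with $F_l=|S_{g_l}-ES_{g_l}|$.

To define a law $\mu_l$ on $\mathbb R^d$, draw two independent blocks from $Q_l$ and take the difference of their $e$-sums. Divide by $(2^ln_0)^{1/2}$ and add independent $N(0,\eta^2I/d)$ noise. This law is symmetric and $\eta$-smooth. Write $\Phi_l=\Phi_{\varepsilon_l}(\mu_l)$. We prove three incompatible estimates.

*Step 1: $\Phi_0\ge\Phi_J-o(\log J)$.* By Lemmas 4.1 and 2.4(i), the pair $(\mu_l,\mu_{l+1})$ has the form required in Lemma 4.2. The divergence there is at most $C\delta_l$, and
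$$E|G|\le C\sqrt{Jg_l/n_l}\le CJ^{-9/2}.$$
For $l<J$, the parameter $x$ is therefore at most
$$x_l=C\big(\delta_l/\varepsilon_l+\varepsilon_l^2/d+J^{-2}\big).$$
These numbers tend to zero uniformly in $l$. Since $W_{\varepsilon_l}\le W_{\varepsilon_{l+1}}$, we obtain $\Phi_l\ge\Phi_{l+1}-Cx_l$.

The choice of $d$ gives $\sum_{l<J}\varepsilon_l^2/d=O(1)$. Also $7n_l\le g_{l+b}$ for some $b=O(\log J)$. On a range of indices that begins at $l_*$ and has constant $\varepsilon_l$, telescoping gives $\sum\delta_l\le2b\beta_{g_{l_*}}$.

If $a=0$, there is one such range, and $\sum\delta_l=o(\log J)$. If $a>0$, then
$$\sum_l\frac{\delta_l}{\varepsilon_l}\le C\log J\sum_{s\ge0}\frac{2^{a's}}{(2^s+\log J)^a}=o(\log J).$$
Summing over $l<J$ completes this step.

*Step 2: $\Phi_J\ge2\log(1/\eta)-C$.* Write $\varepsilon=\varepsilon_J$ and $r=\lceil\log_2(1/\varepsilon)\rceil$. For a small constant $\kappa>0$, put
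$$t=\frac{\kappa\varepsilon}{\eta^22^Jn_0},\qquad p_i=\psi_{n_{J+i}}(t),\quad0\le i\le r.$$
By (4.15) and the inequality $1-e^{-u}\le\sqrt u$, we have $p_i\le C\sqrt{\kappa2^{i-r}}$. By (4.13) and (4.15), uniformly in $i$,
$$p_{i+1}\ge(2-3p_i)p_i-o(\varepsilon).$$
For small $\kappa$ we have $\prod_i(1-3p_i/2)\ge1/2$. Iterating backwards gives $p_0\le(C\sqrt\kappa+o(1))\varepsilon$.

Since $W_\varepsilon(u)\le3(1-e^{-\varepsilon u})/\varepsilon$, it follows that
$$EW_\varepsilon\Big(\frac{\kappa|\tilde S_{n_J}|^2}{\eta^22^Jn_0}\Big)\le C\sqrt\kappa+o(1).$$
By (4.1), replacing the two true blocks by blocks from $Q_J$ changes the left side by $O(\beta_{n_J}/\varepsilon)=o(1)$. For the added noise, use
$$W_\varepsilon(|y+y'|^2)\le2W_\varepsilon(|y|^2)+2|y'|^2.$$
Thus $\kappa\eta^{-2}I$ is admissible for $\mu_J$ when $\kappa$ is a sufficiently small constant.

*Step 3: $\Phi_0\le(2-c_1)\log(1/\eta)+2$, where $c_1=1/(16Km)$.* Let $A$ be admissible for $\mu_0$, and recall that $\varepsilon_0=1$. Adding symmetric noise does not decrease the $A$-norm, with conditional probability at least $1/2$. Hence (4.1) and (4.6) give
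$$E\min\big(1,\tilde S_{n_0}^\top A\tilde S_{n_0}/n_0\big)\le10\theta+o(1)<1/10.\tag{4.16}$$

Let $\Pi$ project onto the eigenspaces of $A$ with eigenvalue at most $1/\eta$. We claim that its rank exceeds $c_1d$. Suppose that it does not. The coordinates of $e$ are nonnegative, so $|S_m|^2\ge m$, and
$$|(I-\Pi)\tilde S_m|^2\ge2m-\big[2\langle S_m,S_m'\rangle+|\Pi\tilde S_m|^2\big].$$
The bracket is nonnegative. By Lemma 2.5, its mean is at most $2m^2K/d+4m^2Kc_1\le m/2$ for large $j$. The left side is thus at least $m$ with probability at least $1/2$.

For $z=(I-\Pi)e$, this gives $\psi_m(t_0)\ge1/10$. Lemma 4.3(ii) then gives $\psi_{n_0}(t_j)\ge1/10$ for this $z$. But $A\succeq\eta^{-1}(I-\Pi)$, and $n_0t_j\le1/\eta$ for large $j$. This contradicts (4.16) and proves the claim.

At least $c_1d$ eigenvalues of $\eta^2A$ are therefore at most $\eta$. Applying $\log u\le u$ and (4.7) to the others gives
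$$d^{-1}\log\det(\eta^2A)\le c_1\log\eta+2.$$
This completes Step 3.

The three steps imply $c_1\zeta\log J\le o(\log J)$, which is impossible. □

We turn to the construction. It couples neighboring blocks at every scale by a small bilinear density of the kind introduced by Sarmanov (1966). Independent random marks determine the block boundaries, which makes the sequence stationary.

PROOF OF THEOREM 3.2. We may assume $\gamma>0$. Concatenating nets of radii $2^{-j}$ gives indicators $f_1,f_2,\dots$ of sets in $\mathbf C$ such that the first $d$ form a $Cd^{-1/w}$-net in $L^1(P)$. Fix a large $l_0$, and for $l\ge l_0$ put
$$\rho_l=\frac{(\log l)^2}{l}\le\frac14,\qquad d_l=\Big\lceil\frac{l^{1-2a}}{(\log l)^6}\Big\rceil.$$
Put $\rho_l=d_l=0$ for $l<l_0$. We may assume that $d_l$ is nondecreasing. Note that
$$\rho_ld_l\to0,\qquad\sum_{l\ge L}\rho_l^2d_l=O(L^{-2a}/\log L).\tag{4.17}$$

*Step 1: definition of the sequence.* Let $(\kappa_i)_{i\in\mathbb Z}$ be iid, with $\mathbf P(\kappa_i\ge l)=2^{-l}$ for integers $l\ge0$. An *$l$-block* is an interval $(i,j]$ between consecutive sites whose marks are at least $l$. Its *shape* is the list of its interior marks. A 0-block is a single site. An $(l+1)$-block is a concatenation of $N$ $l$-blocks with iid shapes, where $\mathbf P(N=k)=2^{-k}$.

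We define recursively a law $\nu_l$ for a shape together with values on its sites. Start with $\nu_0=P$. For a block $B$, write
$$S(f)=\sum_{i\in B}(f(X_i)-Pf).$$
For $l\ge l_0$, let $U=2^{-l/2}(S(f_1),\dots,S(f_{d_l}))$, and let $\Sigma$ be its covariance matrix under $\nu_l$. Put
$$V=(\Sigma+l^{-4}I)^{-1/2}U,\qquad V'=V1_{\{|V|^2\le1/(16\rho_l)\}},\qquad\phi_l=V'-\nu_l(V'\mid\text{shape}).$$
Put $\phi_l=0$ for $l<l_0$. Then $\rho_l|\phi_l|^2\le1/4$ and $\nu_l(\phi_l\phi_l^\top)\preceq I$.

To obtain $\nu_{l+1}$, concatenate $N$ independent $\nu_l$-blocks. On the event $N=2$, multiply their law by
$$T_l=1-\rho_l\langle\phi_l(B),\phi_l(B')\rangle\in[3/4,5/4],\tag{4.18}$$
where $B,B'$ are the two blocks.

Because $\phi_l$ is centered given the shape, (4.18) preserves the law of the shapes and the conditional law of each sub-block. Given the marks, these conditional laws are therefore consistent along the blocks containing 0, which increase to $\mathbb Z$. They define a stationary sequence in which every $X_i$ has conditional law $P$ given the marks.

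*Step 2: moments.* For bounded $f$, let $v_l(f)=2^{-l}\nu_lS(f)^2$. Since $EN=2$ and $\mathbf P(N=2)=1/4$,
$$v_{l+1}(f)=v_l(f)-\tfrac14\rho_l2^{-l}\,|\nu_l(S(f)\phi_l)|^2.\tag{4.19}$$
In particular, $\frac{15}{16}v_l\le v_{l+1}\le v_l$.

Let $q\ge4$ be even, and expand the $q$th moment of the sum of $N$ independent blocks. Hölder's and Young's inequalities bound the mixed terms by $\frac25\nu_lS^q+C_q(\nu_lS^2)^{q/2}$. Since $T_l\le5/4$,
$$\nu_{l+1}S^q\le3\nu_lS^q+C_q(\nu_lS^2)^{q/2}.$$
Put $\vartheta=(3/4)^{1/4}$. Then $3\cdot2^{-q/2}\le\vartheta^q$ and $\vartheta\sqrt{16/15}<1$. Iteration gives
$$2^{-l/2}\|S(f)\|_{L^q(\nu_l)}\le C_q\sqrt{v_l(f)}+2\vartheta^l\|f\|_\infty.\tag{4.20}$$
For each unit vector $b$, it follows that $\|b\cdot V\|_4\le C+2\vartheta^ll^2\sqrt{d_l}\le C$.

*Step 3: variance reduction.* Let $M=\nu_l(VV^\top)$ and $M'=\nu_l(V'V'^\top)=\nu_l(V\phi_l^\top)$. Truncation occurs with probability at most $16\rho_ld_l\to0$. By the fourth moment bound, $M'\succeq M-I/4$ for large $l$. Hence
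$$M'^2\succeq M'-I/4\succeq M-I/2.$$
Multiply on both sides by $(\Sigma+l^{-4}I)^{1/2}$ and use (4.19). For $j\le d_l$ we obtain
$$v_{l+1}(f_j)\le v_l(f_j)-\tfrac18\rho_l\big(v_l(f_j)-l^{-4}\big).$$
Since $\sum_{l/2\le i<l}\rho_i\ge c(\log l)^2$,
$$v_l(f_j)\le Cl^{-4}\qquad\text{for }j\le d_{\lfloor l/2\rfloor}.\tag{4.21}$$

*Step 4: mixing.* Let $B_l$ be the $l$-block containing 0, and fix $L$. Form a modified law by omitting the factor (4.18) from $B_{l+1}$ for each $l\ge L$. All other factors are kept.

If $B_l$ has exactly one sibling $B_l'$, the shape of that sibling is independent and has the unbiased shape law. The relative entropy of the true law with respect to the modified law is thus at most
$$\sum_{l\ge L}\rho_l^2\,E\langle\phi_l(B_l),\phi_l(B_l')\rangle^2\le\sum_{l\ge L}\rho_l^2\,E|\phi_l(B_l)|^2\le C\sum_{l\ge L}\rho_l^2d_l,$$
where $B_l'$ is an independent $\nu_l$-block in the first expectation. The first bound uses $T\log T\le T(T-1)$ on each finite block $B_l$, followed by passage to the limit. For the last, $B_l$ is biased by its length, so
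$$E|\phi_l(B_l)|^2=2^{-l}\nu_l(|B|\,|\phi_l|^2).$$
This is at most $Cd_l$ by Cauchy–Schwarz and the fourth moment bound.

Under the modified law, the marks at negative sites together with the values to the left of $B_L$ are independent of the remaining marks together with the values to the right of $B_L$. The probability that $B_L$ contains $k$ or $-k$ is at most $2\exp(-k2^{-L})$.

A joint law within $\delta$ of some product law is within $3\delta$ of the product of its marginals. Pinsker's inequality therefore gives
$$\beta_{2k}\le C\Big(\sum_{l\ge L}\rho_l^2d_l\Big)^{1/2}+6\exp(-k2^{-L}).$$
Taking $L=\lfloor\frac12\log_2k\rfloor$ and using (4.17) proves $(M_a)$.

*Step 5: the supremum on one block.* Let $l$ be large, and put $D=d_{\lfloor l/2\rfloor}$ and $r=CD^{-1/w}$. Chain from the net $\{f_1,\dots,f_D\}$ through dyadic nets, down to radius $2^{-3l}$. At radius $2^{-j}$ there are at most $C2^{jw}$ links. Each has $v_l\le v_0\le C2^{-j}$.

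Let $G_1$ be the maximum of $|S|$ over the finest net. By (4.20) and (4.21),
$$2^{-l/2}\|G_1\|_q\le C_q\big(D^{1/q}l^{-2}+r^{1/2-w/q}+l\,2^{3lw/q}\vartheta^l\big).$$
For a sufficiently large fixed $q$, the right side is $O(l^{-\gamma})$.

It remains to treat the sets $A\triangle A'$, where $A'$ is a nearest point to $A$ in the finest net. They form a V-C class $\mathbf E$ whose dimension is bounded in $l$, and each has probability at most $2^{-3l}$.

Condition on the shape and on the atoms $\Delta_i$, generated by $f_1,\dots,f_{d_l}$, that contain the values. All the factors (4.18) within the block are then constant. The values are therefore conditionally independent, with laws $P(\cdot\mid\Delta_i)$. The conditional mean count in any set of $\mathbf E$ is at most
$$\sigma=2^{-3l}\sum_{i\in B}1/P(\Delta_i),\qquad\text{and}\qquad\nu_l\sigma\le2^{-3l}2^l2^{d_l}\le1.$$
Let $Y$ be the conditional mean of the largest count over $\mathbf E$. Symmetrization and Sauer's lemma give $Y\le\sigma+C\sqrt{Y\log(2|B|)}$. Hence $Y\le2\sigma+C\log(2|B|)$, and $\nu_lY\le Cl$.

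Adjusting constants for small $l$, we conclude that $\|S\|_{\mathbf C}\le G_1+G_2$, where
$$\|G_1\|_{L^4(\nu_l)}\le C2^{l/2}(l+1)^{-\gamma},\qquad\nu_lG_2\le C(l+1).\tag{4.22}$$

*Step 6: an arbitrary sample size.* Partition $(0,n]$ into the maximal blocks that it contains. A maximal $l$-block is either a right sibling of the $l$-block containing 0 or a left sibling of the $l$-block containing $n+1$. On each side the number of siblings has mean one, and each sibling has law $\nu_l$. Therefore
$$nE\|P_n-P\|_{\mathbf C}\le2\sum_{l\ge0}\nu_l\big(\|S\|_{\mathbf C};\,|B|\le n\big).$$
We have $\nu_l(|B|\le n)\le n2^{-l}$. When $2^l>n^2$, the summand is at most $n^22^{-l}$. Otherwise, (4.22) and Hölder's inequality bound it by
$$C2^{l/2}(l+1)^{-\gamma}\min(1,n2^{-l})^{3/4}+C(l+1).$$
The sum is $O(\sqrt n(\log n)^{-\gamma})$. The construction did not depend on $\gamma$, so the theorem follows. □

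PROOF OF THEOREM 3.4. Take $z=1_A$ and $p=PA$. We first show that $(\tilde S_n)$ is not tight.

If it were, $S_n-b_n$ would be tight for medians $b_n$. By stationarity, $b_{n+k}-b_n-b_k$ would be bounded, so $b_n=bn+O(1)$ for some $b$. The ergodic theorem gives $b=p$. A theorem of Schmidt (1977) states that a real stationary ergodic sequence with tight partial sums is a measurable coboundary. Thus
$$1_A(X_0)-p=h\circ T-h$$
for some measurable $h$, where $T$ is the shift. Then $e^{2\pi ih}$ is an eigenfunction of $T$ with eigenvalue $e^{-2\pi ip}\ne1$. This contradicts mixing.

Consequently there is $y_*\in(0,1/10]$ such that, for every $t>0$, some $m$ satisfies $\psi_m(t)\ge y_*$. Lemma 4.3(ii) gives $\psi_{N_j}(t_j)\ge1/10$ for all $j$. Either of the rates excluded in the theorem would force $t_j|\tilde S_{N_j}|^2\to0$ in probability, and hence $\psi_{N_j}(t_j)\to0$. □
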